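# An exact active set solver with polynomial smoothed complexity for stagewise concave $H_\infty$ optimal control problems with state and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study closed-loop $H_\infty$ min-max control of linear discrete-time systems with polyhedral constraints, assuming recursive feasibility and strict concavity of each stage in the disturbance. We give an active set solver that, from a suitable start, terminates at the exact global solution. For the problem of Jiang, Zhang, Yuan and Teo, the usual cold start is suitable. Active constraints may be dependent or redundant, and no vertices are enumerated. With horizon $N$, $m$ constraints and fixed dimensions, every iteration takes $O(N+m)$ arithmetic operations.

We then perturb the constraint bounds and a linear term of the disturbance cost independently, with densities at most $1/\sigma$. Counted over the perturbed instances that satisfy the assumptions, the expected number of iterations is polynomial in $m$, $1/\sigma$ and scale parameters that involve no concavity margin. It is $O(N^{5/2}/\sigma)$ for $\sigma\le1$ when $m$ and the range of the value function are $O(N)$ and the other parameters are fixed. An example with stage-dependent constraints shows that the exponent of $1/\sigma$ cannot be lowered.

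*2020 Mathematics Subject Classification.* Primary: 93B45, 93B36; Secondary: 90C31, 90C33.

*Key words and phrases.* Min-max control, model predictive control, active set method, degeneracy, smoothed analysis.

## 1. Introduction

Constrained $H_\infty$ control optimizes over feedback policies, which leads to a nested sequence of minimizations and maximizations. Mayne et al. [14] described its solution by parametric programming. To avoid constructing that solution on the whole state space, Buerger, Cannon and Kouvaritakis [5] follow it along a segment from a solved state to the measured state. Each change of active set then costs time linear in the horizon. In [6] they include state constraints, give conditions for global optimality, and treat degeneracy when one constraint changes at a time.

The closest work is that of Jiang, Zhang, Yuan and Teo [10], who allow degeneracy of higher degree. Their Theorem 3.9 states finite termination under a stagewise concavity assumption. Their treatment of degeneracy requires non-redundant active constraints and searches the vertices of a polyhedron of multipliers, whose number can grow combinatorially. The only bound on the iterations is the number of active sets. We know of no polynomial bound for this problem, in the worst case or after random perturbation.

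General parametric methods do not fill these gaps. They treat convex quadratic programs [4], complementarity problems with sufficient matrices [7] and monotone games [3]. The optimality conditions of the present problem need not belong to any of these classes, and they can have solutions that are not even locally optimal (Example 1). Dual dynamic programming [19] applies to multistage robust problems, but it is approximate and its complexity bound is exponential in the state dimension.

This paper strengthens the theorem of [10] as follows.

First, we remove non-redundancy and the vertex search (Theorems 3.5 and 4.1). The solver uses complementary pivoting with a lexicographic perturbation, both of which are classical [13, 8]. The new point is the choice of perturbation. If the disturbance sets are shrunk in order of time, and the control constraints are relaxed by still smaller amounts, then only globally optimal solutions survive.

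Second, we bound the number of iterations by a polynomial, in expectation and with high probability, for randomly perturbed instances that satisfy the assumptions (Theorem 4.2). No matrix is perturbed, so the stage structure is kept. The proof uses convexity of the value function in the state to limit how often a constraint of either player can switch.

Finally, we show that for stage-dependent constraints the dependence on the size of the perturbation is optimal up to logarithmic factors (Example 2). Exponential worst-case paths were already known for parametric quadratic programs [9].

Smoothed analysis is due to Spielman and Teng [17]. Random perturbation of bounds was used for the simplex method in [11, 1]. The device of conditioning on all but one coefficient of bounded density comes from discrete optimization [2].

Section 2 states the problem, Section 3 develops the solver, and Section 4 bounds its cost. Section 5 gives the two examples, and Section 6 records the limits of the results.

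## 2. Problem formulation

For $t=0,\dots,N-1$, consider

$$x_{t+1}=z_t+Dw_t,\qquad z_t=Ax_t+Bu_t, \tag{1}$$

with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $w_t\in\mathbb R^{n_w}$. Put $n=n_x+n_u+n_w$. The *control constraints*, which include the state constraints, and the *disturbance constraints* are

$$C_tx_t+F_tu_t\le b_t,\qquad w_t\in\mathcal W_t=\{w:Gw\le g_t\}. \tag{2}$$

Here $g_t>0$, $\mathcal W_t$ is bounded, and $F_tu\le0$ implies $u=0$. Let $m$ be the number of scalar inequalities in (2) over all stages.

Given $Q,P\succeq0$, $R\succ0$, $\gamma>0$ and vectors $h_t$, define

$$\ell(x,u)=\tfrac12\|x\|_Q^2+\tfrac12\|u\|_R^2,\qquad \psi_t(w)=\gamma^2\left(\tfrac12\|w\|^2+h_t^T(g_t-Gw)\right).$$

Up to a constant, $\psi_t(w)=\frac12\gamma^2\|w-G^Th_t\|^2$, so $G^Th_t$ is a nominal disturbance. The problem is

$$\begin{aligned}
V_N(x)&=\tfrac12\|x\|_P^2,\\
\hat V_t(z)&=\sup_{w\in\mathcal W_t}\{V_{t+1}(z+Dw)-\psi_t(w)\},\\
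V_t(x)&=\inf_u\{\ell(x,u)+\hat V_t(Ax+Bu):C_tx+F_tu\le b_t\}.
\end{aligned}\tag{3}$$

A trajectory is *optimal* if every $u_t$ and $w_t$ attains the corresponding global extremum in (3). By backward induction, $V_t$ and $\hat V_t$ are closed convex functions that are bounded below.

The solver moves from a starting state $x^s$ to the measured state $x^e$ along $x(\tau)=(1-\tau)x^s+\tau x^e$. A trajectory, or an initial part of one, is *admissible* if it obeys (1)–(2) and starts at $x(\tau)$ for some $\tau\in[0,1]$. The points $x_t$ and $z_t$ on it are also called admissible.

**Assumption 1.** For every admissible $x_t$ with $t<N$, some $u$ satisfies $C_tx_t+F_tu\le b_t$.

**Assumption 2.** For every admissible $z_t$, the function $w\mapsto V_{t+1}(z_t+Dw)-\psi_t(w)$ is strictly concave on $\mathcal W_t$.

Let $\xi$ collect all controls and disturbances. After eliminating the states by (1), the total cost is

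$$J(\xi)=\sum_{t<N}\big(\ell(x_t,u_t)-\psi_t(w_t)\big)+\tfrac12\|x_N\|_P^2 .$$

**Assumption 3.** The Hessian $H$ of $J$ is nonsingular.

Under Assumption 1, $V_t$ and $\hat V_t$ are finite on the polytopes of admissible $x_t$ and $z_t$. They are continuous there, since a closed convex function is continuous on every polytope on which it is finite [15, Theorem 10.2]. Assumption 2 and $R\succ0$ then give exactly one optimal trajectory from each $x(\tau)$.

**The standard problem.** The problem of [10] is the following special case. Let $\mathcal X,\mathcal U,\mathcal W$ and $\mathcal X_f\subseteq\mathcal X$ be polytopes with the origin in their interiors. With $\ominus$ denoting the Pontryagin difference, set

$$\mathcal X_N=\mathcal X_f,\qquad \mathcal X_t=\{x\in\mathcal X:\exists u\in\mathcal U,\ Ax+Bu\in\mathcal X_{t+1}\ominus D\mathcal W\}.$$

The control constraints are $u_t\in\mathcal U$ and $z_t\in\mathcal X_{t+1}\ominus D\mathcal W$. Moreover, $\mathcal W_t=\mathcal W$, $h_t=0$ and $x^s,x^e\in\mathcal X_0$.

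We include in the term *standard problem* the following consequences of the assumptions of [10]. The pair $(Q^{1/2},A)$ is detectable and $\gamma^2I-D^TPD\succ0$. With

$$K_w=(\gamma^2I-D^TPD)^{-1}D^TP,\quad \hat P=P+PDK_w,\quad K_u=-(R+B^T\hat PB)^{-1}B^T\hat PA,$$

we have

$$P=Q+A^T\hat P(A+BK_u),\quad K_u\mathcal X_f\subseteq\mathcal U,\quad (A+BK_u)\mathcal X_f+D\mathcal W\subseteq\mathcal X_f. \tag{4}$$

In particular $\mathcal X_f\subseteq\mathcal X_t$ for all $t$.

For the standard problem, Assumption 1 holds by the definition of $\mathcal X_t$. Assumption 3 holds because block elimination of $w_{N-1},u_{N-1},\dots,w_0,u_0$ from $H$ has the nonsingular pivots $D^TPD-\gamma^2I$ and $R+B^T\hat PB$. Assumption 2 is implied by Assumption 1 of [10].

## 3. Solution procedure

Assumptions 1–3 are in force throughout this section. A *Karush–Kuhn–Tucker (KKT) point* consists of a trajectory of (1) with $x_0=x(\tau)$ and multipliers such that

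$$\begin{gathered}
\lambda_N=Px_N,\qquad \lambda_t=Qx_t+A^T\lambda_{t+1}+C_t^T\mu_t,\\
Ru_t+B^T\lambda_{t+1}+F_t^T\mu_t=0,\\
D^T\lambda_{t+1}-\gamma^2(w_t-G^Th_t)=G^T\eta_t,\\
0\le\mu_t\perp b_t-C_tx_t-F_tu_t\ge0,\qquad 0\le\eta_t\perp g_t-Gw_t\ge0.
\end{gathered}\tag{5}$$

Number the constraints $1,\dots,m$ so that **the disturbance constraints come first, in order of increasing stage**, followed by the control constraints. Let $s,\pi\in\mathbb R^m$ collect their slacks and multipliers. Let $\Sigma$ be diagonal, with entry $-1$ for disturbance constraints and $+1$ for control constraints.

Write $s=c(\tau)-L\xi$, with $c$ affine. The equations in (5) say that $\nabla J(\xi)+L^T\Sigma\pi=0$. Eliminating $\xi$ gives

$$s=q+\tau p+S\Sigma\pi,\qquad 0\le s\perp\pi\ge0,\qquad S=LH^{-1}L^T=S^T. \tag{6}$$

The vector $q$ is the vector of bounds $(g,b)$ plus a term independent of these bounds. The vector $p$ does not depend on $b$, $g$ or $h$. We use (6) only in the analysis.

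**Definition 3.1.** A set $\mathcal A\subseteq\{1,\dots,m\}$ is *nonsingular* if it is empty or $S_{\mathcal A\mathcal A}$ is invertible. Its *basic solution* is then the unique solution of the equation in (6) with $s_{\mathcal A}=0$ and $\pi_{\mathcal A^c}=0$. It is *strict at $\tau$* if, in addition, $\pi_{\mathcal A}>0$ and $s_{\mathcal A^c}>0$.

The rows of $L$ indexed by a nonsingular set are linearly independent.

### 3.1. Constraint perturbation

For $\delta\in\mathbb R^m_+$, replacing $q$ by $q+\Sigma\delta$ shrinks the disturbance sets and relaxes the control constraints. Put $\delta(\varepsilon)=(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$. A nonsingular set is *lexicographically feasible at $\tau$* if its basic solution for $q+\Sigma\delta(\varepsilon)$ is nonnegative for all sufficiently small $\varepsilon>0$. Every strict set has this property.

**Lemma 3.2.** *If $\mathcal A$ is lexicographically feasible at $\tau\in[0,1]$, its basic solution for the unperturbed bounds gives the optimal trajectory from $x(\tau)$.*

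*Proof.* The basic solution, including its trajectory and costates, is affine in $\delta$. Hence the set $\mathcal D$ of those $\delta\ge0$ for which $s,\pi\ge0$ is convex. For $t=0,\dots,N$, let $\mathcal D_t$ consist of the $\delta\in\mathcal D$ whose positive entries are exactly the disturbance constraints of stages $0,\dots,t-1$.

Each $\mathcal D_t$ is nonempty. Indeed, each slack and multiplier has the form $a_0+\sum_i a_i\delta_i$. Lexicographic feasibility says that its first nonzero coefficient, if there is one, is positive. This remains true when the coefficient sequence is truncated. Thus a suitable truncation of $\delta(\varepsilon)$ lies in $\mathcal D_t$ for small $\varepsilon$. For $\delta\in\mathcal D_t$, the trajectory is admissible for the unperturbed problem.

We prove the following by backward induction, with all value functions unperturbed:

> For every $\delta\in\mathcal D_t$, we have $\lambda_t\in\partial V_t(x_t)$, and $u_j,w_j$ attain the extrema in (3) for all $j\ge t$.

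This is clear for $t=N$. Since $\mathcal D_0=\{0\}$, the case $t=0$ proves the lemma.

Assume the statement for $t+1$, and first consider a point of $\mathcal D_{t+1}$. Then $w_t$ is interior to $\mathcal W_t$. The concave function $\chi(w)=V_{t+1}(z_t+Dw)-\psi_t(w)$ therefore has a supergradient at $w_t$. It also has the differentiable minorant

$$V_{t+1}(x_{t+1})+\lambda_{t+1}^TD(w-w_t)-\psi_t(w),$$

which touches it at $w_t$. The supergradient must equal the gradient of this minorant, which is $G^T\eta_t$ by (5). Hence

$$\chi(w)\le\chi(w_t)+\eta_t^TG(w-w_t)\qquad\text{for all }w\in\mathcal W_t. \tag{7}$$

Now take $\delta\in\mathcal D_t$ and $\delta'\in\mathcal D_{t+1}$. The points $(1-a)\delta+a\delta'$ lie in $\mathcal D_{t+1}$ for $0<a\le1$. Let $a\downarrow0$. By continuity of the value functions, (7), the relation $\lambda_{t+1}\in\partial V_{t+1}(x_{t+1})$ and the optimality of the later moves all hold at $\delta$.

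At $\delta$ the constraints of stage $t$ are unperturbed. Thus $\eta_t^TG(w-w_t)=\eta_t^T(Gw-g_t)\le0$ on $\mathcal W_t$, and (7) shows that $w_t$ is a global maximizer. Consequently, for every $z$,

$$\hat V_t(z)\ge V_{t+1}(z+Dw_t)-\psi_t(w_t)\ge\hat V_t(z_t)+\lambda_{t+1}^T(z-z_t).$$

For any $(x,u)$ with $C_tx+F_tu\le b_t$, convexity of $\ell$ and (5) now give

$$\ell(x,u)+\hat V_t(Ax+Bu)\ge\ell(x_t,u_t)+\hat V_t(z_t)+\lambda_t^T(x-x_t)+\mu_t^T(b_t-C_tx-F_tu).$$

The last term is nonnegative. Taking $x=x_t$ shows that $u_t$ is optimal. Minimizing over $u$ shows that $\lambda_t\in\partial V_t(x_t)$. $\square$

### 3.2. Complementary pivoting

We say that $q$ is in *general position* if neither $q$ nor $q+p$ is a linear combination of fewer than $m$ columns of $[I\ S\ p]$. This excludes finitely many proper affine subspaces.

Let $\mathcal P_{\mathcal A}$ be the set of solutions $(\tau,s,\pi)$ of (6) with $0\le\tau\le1$, $s_{\mathcal A}=0$ and $\pi_{\mathcal A^c}=0$. Its $m+1$ *variables* are $\tau$ and the entries of $\pi_{\mathcal A}$ and $s_{\mathcal A^c}$. A nonempty $\mathcal P_{\mathcal A}$ is called an *edge*. Parts 1)–3) below are the usual description of Lemke's path [13, 8].

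**Lemma 3.3.** *Suppose that $q$ is in general position.*

1) *Every edge is a nontrivial segment or a ray. No variable is at a bound in its relative interior, and exactly one is at a bound at an endpoint.*
2) *The variable $\tau$ varies along $\mathcal P_{\mathcal A}$ if and only if $\mathcal A$ is nonsingular.*
3) *An endpoint with $\tau\in\{0,1\}$ lies on one edge, and that edge is nonsingular. Any other endpoint lies on exactly two edges, whose sets differ in one index.*
4) *Two adjacent edges cannot both be singular.*

*Proof.* The $m+1$ columns belonging to the variables have $q$ in their span, so they have rank $m$. The equations therefore define a line. If two variables were at bounds, $q$ or $q+p$ would be a combination of $m-1$ columns. If one is at a bound, the other $m$ columns are independent for the same reason, so this variable is not constant on the line. This proves 1).

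The variable $\tau$ varies exactly when the other $m$ columns are independent, which proves 2). At an endpoint with $\tau\in\{0,1\}$, the positive entries of $\pi$ determine $\mathcal A$. At any other endpoint, exactly one index has $s_i=\pi_i=0$. This proves 3).

For 4), suppose that $\mathcal A$ and $\mathcal A'=\mathcal A\cup\{i\}$ give adjacent singular edges. Their directions have the form $(0,Sy,\Sigma y)$ and $(0,Sy',\Sigma y')$. Here $y$ and $y'$ are supported on $\mathcal A$ and $\mathcal A'$, with $(Sy)_{\mathcal A}=0$ and $(Sy')_{\mathcal A'}=0$. By 1), $(Sy)_i\ne0$ and $y_i'\ne0$. Hence $y'^TSy\ne0$, whereas $y^TSy'=0$. This contradicts the symmetry of $S$. $\square$

The argument for 1) does not use the sign conditions. Therefore, while $q$ moves continuously in general position, no candidate endpoint becomes feasible or infeasible, and the incidences between endpoints and edges stay the same.

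### 3.3. Active set solver

**Assumption 4.** The initial set $\mathcal A^s$ satisfies one of the following.

(a) It is strict at $\tau=0$.

(b) The problem is standard, $x^s=0$ and $\mathcal A^s=\emptyset$ (cold start).

**Lemma 3.4.** *Under Assumption 4, $\mathcal A^s$ is the unique lexicographically feasible set at $\tau=0$.*

*Proof.* In case (b), the basic solution of $\emptyset$ is the zero trajectory, and $b_t\ge0$ by (4). So $\mathcal A^s$ is lexicographically feasible in both cases. Let $\mathcal A$ be any such set. By Lemma 3.2, the two sets give the same unperturbed trajectory.

In case (a), it follows that $\mathcal A\subseteq\mathcal A^s$. The rows of $L_{\mathcal A^s}$ are independent, so the multipliers also agree. They are positive on $\mathcal A^s$, and hence $\mathcal A=\mathcal A^s$.

In case (b), the perturbed trajectory of $\mathcal A$ tends to zero with $\varepsilon$. For small $\varepsilon$, all its states lie in $\mathcal X_f$ and no disturbance constraint is active. Suppose that $\lambda_{t+1}=Px_{t+1}$, as holds for $t=N-1$. Then (5) gives $\lambda_{t+1}=\hat Pz_t$. Thus $u_t$ minimizes $\ell(x_t,u)+\frac12\|Ax_t+Bu\|_{\hat P}^2$ under the relaxed constraints. By (4), the unconstrained minimizer $K_ux_t$ satisfies these constraints strictly. Hence $u_t=K_ux_t$, no constraint of stage $t$ is active, and $\lambda_t=Px_t$. By induction, $\mathcal A=\emptyset$. $\square$

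Call $\varepsilon>0$ *small* if, for all $\varepsilon'\in(0,\varepsilon]$, the vector $q+\Sigma\delta(\varepsilon')$ is in general position and the shrunk disturbance bounds are positive. General position fails only at roots of finitely many nonzero polynomials of degree at most $m$, so small values exist. For rational data these polynomials have coefficients of polynomial bit length. Cauchy's root bound then gives a small $\varepsilon$ of polynomial bit length.

**Algorithm 1.**

1) Perturb the bounds by $\Sigma\delta(\varepsilon)$, with $\varepsilon$ small. Set $\mathcal A=\mathcal A^s$ and compute its basic solution at $\tau=0$. Let $\tau$ be the entering variable.
2) Compute the direction of $\mathcal P_{\mathcal A}$ in which the entering variable increases at unit rate.
3) Move in this direction until a variable reaches a bound.
4) If $\tau=1$, return the basic solution of $\mathcal A$ for the unperturbed bounds and stop.
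5) If $s_i$ has reached zero, add $i$ to $\mathcal A$ and let $\pi_i$ enter. If $\pi_i$ has reached zero, remove $i$ from $\mathcal A$ and let $s_i$ enter. Go to Step 2).

**Theorem 3.5.** *Under Assumptions 1–4, Algorithm 1 is well defined, uses no active set twice, and returns the globally optimal trajectory of (3) from $x^e$. For the standard problem with a cold start, this holds for every $x^e\in\mathcal X_0$ under Assumption 2 alone.*

*Proof.* By Lemma 3.3, the algorithm walks along a graph of maximum degree two from a vertex of degree one. It repeats no edge, and it ends at $\tau=0$, on a ray, or at $\tau=1$. Since $\varepsilon$ is small, the set belonging to an endpoint with $\tau\in\{0,1\}$ is lexicographically feasible there. Lemma 3.4 therefore excludes a return to $\tau=0$.

On a ray, $\tau$ and $\xi$ are constant because they are bounded. Its direction is then a nonzero vector $\dot\pi\ge0$, supported on $\mathcal A$, with $L^T\Sigma\dot\pi=0$. By Assumption 1, there is an admissible trajectory $\xi'$ with the same initial state and disturbances. Its perturbed slacks $s'$ are positive on the control constraints and equal to $s$ on the disturbance constraints. Thus

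$$0=\dot\pi^T\Sigma L(\xi-\xi')=\dot\pi^T\Sigma(s'-s)=\sum_{i\text{ control}}\dot\pi_is_i'.$$

So $\dot\mu_t=0$ for all $t$, and hence $G^T\dot\eta_t=0$. Multiplying by $w_t^T$ and using the positivity of the shrunk bounds gives $\dot\eta_t=0$, a contradiction.

The walk therefore reaches $\tau=1$, and Lemma 3.2 applies. $\square$

For the standard problem the returned control is the exact optimizer. Under the assumptions of [10], the closed-loop $l_2$ gain bound recalled there as Theorem 3.10 applies to it unchanged.

## 4. Computational complexity

### 4.1. Cost of an iteration

We count exact arithmetic operations and use the banded structure familiar from optimal control [18].

**Theorem 4.1.** *Under Assumptions 1–4, each iteration of Algorithm 1 takes $O(Nn^3+mn)$ operations, whether its edge is singular or not.*

*Proof.* The direction in Step 2) is determined by (1), the relation $x_0=x(\tau)$, the equations in (5), the constraints in $\mathcal A$ as equalities, and the normalization of the entering variable. After the multipliers outside $\mathcal A$ are deleted, this system is square. By Lemma 3.3 it is nonsingular.

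The active constraints of stage $t$ involve only $(x_t,u_t,w_t)$, so there are at most $n$ of them. Assign $\tau$ to stage $0$ and order the equations and unknowns by stage. The matrix then has order $O(Nn)$ and bandwidth $O(n)$. Gaussian elimination with row pivoting takes $O(Nn^3)$ operations. The slacks and Step 3) take $O(mn)$. The basic solutions in Steps 1) and 4) are computed in the same way. $\square$

### 4.2. Number of iterations

Fix all matrices, $\gamma$, $x^s$ and $x^e$. Let the entries of all $b_t$, $g_t$ and $h_t$ be independent random variables with densities. Suppose that the densities for $b_t$ and $h_t$ are at most $1/\sigma$.

Fix $\theta,M>0$ and $0<\rho\le d$. Let $\mathcal E$ be the event that all $g_t>0$, that Assumptions 1–3 hold, that a strict set at $\tau=0$ exists, and that:

- **(E1)** $\tau\mapsto V_0(x(\tau))$ is finite on $[-\theta,1+\theta]$, and its maximum and minimum there differ by at most $M$.
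- **(E2)** Each $\mathcal W_t$ has diameter at most $d$, every positive slack at a vertex of $\mathcal W_t$ is at least $\rho$, and $\|h_t\|_\infty\le d/2$.

On $\mathcal E$, let $K$ be the number of iterations of Algorithm 1, started from that strict set.

Let $\kappa_0>0$ be such that, for every row $a^T$ of every $[C_t\ F_t]$ and every trajectory of (1) with $x_0=0$ and zero disturbances,

$$\kappa_0\big(a^T(x_t,u_t)\big)^2\le2\sum_{j<N}\ell(x_j,u_j). \tag{8}$$

Such a constant exists because $R\succ0$. Define

$$\kappa=\min\Big\{\kappa_0,\frac{\gamma^2\rho^2}{d^2}\Big\},\qquad \Lambda=\sqrt{\frac{8M\ln(1+1/\theta)}{\kappa}} .$$

**Remark 1.** If $(Q^{1/2},A)$ is detectable and the rows $a$ are uniformly bounded, then $\kappa_0$ can be chosen independently of $N$. Choose $Y$ such that $A-YQ^{1/2}$ is Schur stable, and write $x_{t+1}=(A-YQ^{1/2})x_t+YQ^{1/2}x_t+Bu_t$. The Cauchy–Schwarz inequality bounds $\|x_t\|^2$ by a fixed multiple of $\sum_j\ell(x_j,u_j)$.

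**Theorem 4.2.** *In this model,*

$$\mathbb E[K\mathbf 1_{\mathcal E}]\le1+4m+\frac{4m(m+3)\Lambda}{\sigma},\tag{9}$$

*and, for every $k\ge1$,*

$$\Pr(\mathcal E\text{ and }K>k)\le\frac1k\Big(1+4m+\frac{4m\Lambda(4+\ln k)}{\sigma}\Big).\tag{10}$$

Suppose that $m,M=O(N)$, that $\theta$ and $\kappa$ are fixed, and that $\sigma\le1$. Then (9) is $O(N^{5/2}/\sigma)$. At any fixed confidence level, (10) gives $O(N^{3/2}\sigma^{-1}\ln(2N/\sigma))$ iterations. Neither bound involves a modulus of strict concavity or the conditioning of any active set.

All sets and counts below are semialgebraic in the data, and hence measurable. The vector $q$ has a density, so it is almost surely in general position. We assume this from now on. By the observation after Lemma 3.3, the algorithm then visits the same sets as it would with $\varepsilon=0$, and we analyze that path.

In the relative interior of a nonsingular edge, its set is strict. By Lemma 3.2, a strict set at $\tau$ is exactly the set of constraints active on the optimal trajectory, so it is unique. The nonsingular edges of the path therefore divide $[0,1]$ into intervals with disjoint interiors and distinct active sets. We call these intervals *pieces*. By parts 3) and 4) of Lemma 3.3,

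$$K\le2(\text{number of pieces})-1.$$

Associate a parameter $\beta_i$ with each constraint $i$. For a control constraint it is the corresponding entry of $b_t$. For a disturbance constraint it is the corresponding entry of $h_t$.

Call $i$ *dormant* if it is an inactive control constraint or an active disturbance constraint. In either case, increasing $\beta_i$ by $\Delta$ leaves the trajectory of the basic solution and its cost unchanged. By (5), it only adds $\Delta$ to $s_i$, or $\gamma^2\Delta$ to $\pi_i$, respectively.

An *excursion* of $i$ is the open interval spanned by a maximal run of non-dormant pieces that has a dormant piece on each side. If $i$ has $n_i$ excursions, it changes status at most $2n_i+2$ times. Therefore

$$K\le1+4m+4\sum_{i=1}^m n_i. \tag{11}$$

Fix $i$, a number $k\ge1$, and all random data except $\beta=\beta_i$. Let $\Gamma$ be the set of values $\beta$ for which $\mathcal E$ holds, $q$ is in general position and $K\le k$. This set need not be an interval. Write $v_\beta(\tau)$ for $V_0(x(\tau))$.

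Fix a reference value $\bar\beta\in\Gamma$. Along its optimal solution define

$$\varphi(\tau)=\begin{cases}\bar\beta-s_i(\tau),&i\text{ a control constraint},\\ \bar\beta-\pi_i(\tau)/\gamma^2,&i\text{ a disturbance constraint}.\end{cases}$$

This function is affine on the interior of each of at most $k$ pieces, and $\varphi\le\bar\beta$.

**Lemma 4.3.** *Let $\beta\in\Gamma$ with $\beta<\bar\beta$. For all but finitely many $\tau\in[0,1]$, the following hold.*

1) *Constraint $i$ is dormant at $(\tau,\beta)$ if and only if $\varphi(\tau)<\beta$. In that case $v_\beta(\tau)=v_{\bar\beta}(\tau)$.*
2) *Otherwise, $v_\beta(\tau)\ge v_{\bar\beta}(\tau)+\frac\kappa2(\varphi(\tau)-\beta)^2$.*

*Proof.* Exclude the endpoints of the pieces of both instances.

If $\varphi(\tau)<\beta$, then $i$ is dormant at $\bar\beta$, and the strict set at $\bar\beta$ remains strict at $\beta$. Conversely, suppose that $i$ is dormant at $\beta$. The strict set at $\beta$ then remains strict at $\bar\beta$, with $s_i$, respectively $\pi_i/\gamma^2$, larger than $\bar\beta-\beta$. Uniqueness and optimality of strict sets prove 1).

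For 2), put $\Delta=\varphi(\tau)-\beta\ge0$. Let $\bar\xi$ be the optimal trajectory at $\bar\beta$, with disturbance multipliers $\bar\eta_t$. Choose any disturbances $w_t\in\mathcal W_t$, and let $\xi$ result from applying the optimal feedback of instance $\beta$ against them. By (3), $v_\beta(\tau)\ge J_\beta(\xi)$.

The trajectory $\xi$ also satisfies the control constraints of instance $\bar\beta$. Expand the quadratic $J_{\bar\beta}$ about $\bar\xi$, using $\nabla J_{\bar\beta}(\bar\xi)=-L^T\Sigma\bar\pi$ and complementarity. After dropping the nonnegative terms from the control constraints and the terminal cost, we obtain

$$J_{\bar\beta}(\xi)\ge v_{\bar\beta}(\tau)+\sum_t\Big[\ell(x_t-\bar x_t,u_t-\bar u_t)-\bar\eta_t^T(g_t-Gw_t)-\tfrac{\gamma^2}2\|w_t-\bar w_t\|^2\Big]. \tag{12}$$

Suppose first that $i$ is a control constraint, so that $J_\beta=J_{\bar\beta}$. Take $w=\bar w$. The left side of constraint $i$ equals $\varphi(\tau)$ at $\bar\xi$ and is at most $\beta$ at $\xi$. By (8), the sum in (12) is at least $\kappa_0\Delta^2/2$.

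Suppose next that $i$ is a disturbance constraint of stage $t$, with slack $s_i(w_t)$. Let $\Phi$ be the face of $\mathcal W_t$ on which all constraints active at $\bar w_t$, other than $i$, hold with equality. This face contains a point with $s_i>0$. If $i$ is inactive, $\bar w_t$ is such a point. Otherwise one exists because the active rows are independent. Hence $\Phi$ has a vertex $w^\circ$ with $s_i(w^\circ)\ge\rho$.

Keep the other disturbances unchanged and take

$$w_t=\bar w_t+a(w^\circ-\bar w_t),\qquad a=\Delta\rho/d^2 .$$

By (E2), $\Delta\le d$, so $a\in[0,1]$ and $w_t\in\Phi$. We have $J_\beta=J_{\bar\beta}+\gamma^2(\bar\beta-\beta)s_i$ and $\bar\pi_i=\gamma^2(\bar\beta-\varphi(\tau))$. Thus (12) yields

$$v_\beta(\tau)-v_{\bar\beta}(\tau)\ge\gamma^2\big(\Delta a\rho-\tfrac12a^2d^2\big)=\frac{\gamma^2\rho^2\Delta^2}{2d^2}.\qquad\square$$

For a convex function $v$ and an interval $I$, let $\operatorname{gap}(I)$ be the largest amount by which the chord over $I$ exceeds $v$ on $I$. The next lemma is a weighted form of a familiar estimate from the approximation of convex functions; compare [16].

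**Lemma 4.4.** *Let $v$ be continuous and convex on $[-\theta,1+\theta]$, with $\max v-\min v\le M$. Any disjoint open intervals $I\subseteq[0,1]$ satisfy*

$$\sum_I\sqrt{\operatorname{gap}(I)}\le2\sqrt{M\ln(1+1/\theta)}.$$

*Proof.* Change the variable to $y=(\tau+\theta)/(1+2\theta)\in[0,1]$, and regard $v''$ as a measure. The chord over $I=(a,b)$ exceeds $v(c)$ by

$$\int_I\frac{(\min\{c,y\}-a)(b-\max\{c,y\})}{b-a}\,v''(dy).$$

Take $I=(0,1)$ and integrate over $c$. This shows that the measure $\nu(dy)=y(1-y)v''(dy)$ has mass at most $2M$.

For $0<a<b<1$, put $\omega(I)=\ln\frac{b(1-a)}{a(1-b)}=\int_I\frac{dy}{y(1-y)}$. The kernel is at most

$$\frac{(y-a)(b-y)}{b-a}\le y(1-y)\frac{b-a}{b(1-a)}=y(1-y)\big(1-e^{-\omega(I)}\big)\le y(1-y)\,\omega(I).$$

Hence $\operatorname{gap}(I)\le\omega(I)\nu(I)$. For the given intervals, $\sum\omega(I)\le2\ln(1+1/\theta)$. The Cauchy–Schwarz inequality finishes the proof. $\square$

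**Lemma 4.5.** *We have $\int_\Gamma n_i\,d\beta\le\Lambda(3+\ln k)$.*

*Proof.* By monotone convergence, it suffices to prove this for $\Gamma'=\Gamma\cap(-\infty,\bar\beta)$, with $\bar\beta\in\Gamma$ arbitrary. Define the *height* of an excursion $I$ at level $\beta\in\Gamma'$ by

$$r(I)=\operatorname*{ess\,sup}_I\varphi-\beta .$$

By Lemma 4.3 and continuity, $v_\beta=v_{\bar\beta}$ at both endpoints of $I$. The convex function $v_\beta$ lies below their common chord. Part 2) of that lemma therefore gives $\operatorname{gap}(I)\ge\kappa r(I)^2/2$, where the gap is that of the single function $v_{\bar\beta}$. By Lemma 4.4, any disjoint excursions, even at different levels, satisfy

$$\sum_I r(I)\le\Lambda. \tag{13}$$

Such a family also has at most $2k$ members. Indeed, $\varphi\ge\beta$ almost everywhere on $I$, and $\varphi<\beta$ just outside both ends. So the closure of $I$ contains a breakpoint of $\varphi$, and each breakpoint serves at most two disjoint intervals.

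Fix $\Delta>0$ and $\beta_0\in[0,\Delta)$. Consider all excursions of height less than $\Delta$ at the levels in $\Gamma'\cap(\beta_0+\Delta\mathbb Z)$. They are disjoint, because $\beta\le\varphi<\beta+\Delta$ almost everywhere on such an excursion at level $\beta$. Apply the two bounds above and integrate over $\beta_0$:

$$\int_{\Gamma'}\#\{I:r(I)<\Delta\}\,d\beta\le2k\Delta,\qquad \int_{\Gamma'}\sum_{r(I)<\Delta}r(I)\,d\beta\le\Lambda\Delta. \tag{14}$$

By (13), all heights are at most $\Lambda$. The second bound can therefore be replaced by $\Lambda\min\{\Delta,\Lambda\}$.

Put $\Delta_0=\Lambda/k$. By (14), the excursions of height less than $\Delta_0$ contribute at most $2\Lambda$ to the integral. Every other excursion satisfies

$$1=\int_{\Delta_0}^\infty r(I)\,\mathbf 1_{\{r(I)<\Delta\}}\,\frac{d\Delta}{\Delta^2}.$$

Together they contribute at most

$$\int_{\Delta_0}^\infty\Lambda\min\{\Delta,\Lambda\}\,\frac{d\Delta}{\Delta^2}=\Lambda(1+\ln k).\qquad\square$$

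*Proof of Theorem 4.2.* Given the other data, $\beta_i$ has density at most $1/\sigma$. Lemma 4.5 and (11) show that, for every $k\ge1$,

$$T(k):=\mathbb E\big[K\mathbf 1_{\mathcal E}\mathbf 1_{\{K\le k\}}\big]\le1+4m+\frac{4m\Lambda(3+\ln k)}\sigma .$$

By Theorem 3.5, $K\le2^m$, so taking $k=2^m$ proves (9). Since $1=K\int_K^\infty y^{-2}dy$, we also have

$$\Pr(\mathcal E\text{ and }K>k)\le\int_k^\infty T(y)\,y^{-2}\,dy,$$

which gives (10). $\square$

### 4.3. Perturbation of the standard problem

Arbitrary changes of the bounds can destroy recursive feasibility. The following distribution preserves it.

Consider a standard problem with bounds $\bar b_t,\bar g$, in which the rows describing $\mathcal X_{t+1}\ominus D\mathcal W$ have unit length. Put $\alpha_t=1+(t+1)\theta$, and choose independently and uniformly

$$b_{t,j}\in[\alpha_t\bar b_{t,j},\alpha_{t+1}\bar b_{t,j}],\qquad g_{t,j}\in[(1-\theta)\bar g_j,\bar g_j],\qquad h_{t,j}\in[-\theta,\theta]. \tag{15}$$

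The relative change of each bound is at most $(N+1)\theta$.

**Corollary 4.6.** *Suppose that $0$ is interior to $\mathcal X_f\ominus D\mathcal W$, that exactly $n_w$ constraints are active at each vertex of $\mathcal W$, and that $A_c=(I+DK_w)(A+BK_u)$ is Schur stable. There are constants $c,\theta_0>0$, independent of $N$, with the following property. Let $0<\theta\le\min\{\theta_0,1/(N+1)\}$ and $x^e\in\mathcal X_0$, and start Algorithm 1 from $x^s=0$ and $\mathcal A^s=\emptyset$. It solves every instance (15) that satisfies Assumption 2, and*

$$\mathbb E\big[K\mathbf 1_{\{\text{Assumption 2}\}}\big]\le\frac{c\,m^2\sqrt{N\ln(1/\theta)}}{\theta}.$$

*Proof.* We show that all other conditions of $\mathcal E$ always hold. The Hessian $H$ is unchanged, so Assumption 3 holds.

If $x_t\in\alpha_t\mathcal X_t$, scaling a feasible control for $x_t/\alpha_t$ gives a feasible control for (15). Every feasible control gives $z_t\in\alpha_{t+1}(\mathcal X_{t+1}\ominus D\mathcal W)$. Since $\mathcal W_t\subseteq\alpha_{t+1}\mathcal W$, it follows that $x_{t+1}\in\alpha_{t+1}\mathcal X_{t+1}$. Take $\theta_0$ so small that $-\theta_0\mathcal X\subseteq\mathcal X_f$. Then $x(\tau)\in\alpha_0\mathcal X_0$ on $[-\theta,1+\theta]$, and all trajectories from these states remain in $2\mathcal X$ and $2\mathcal U$. This proves Assumption 1, and (E1) with $M=O(N)$.

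Small changes of $\bar g$ preserve the active constraints at each vertex of $\mathcal W$. Thus (E2) holds with fixed $\rho$ and $d$.

For the basic solution of $\emptyset$ at the origin, write $\lambda_t=Px_t+\zeta_t$. Equations (4) and (5) give $\zeta_N=0$ and

$$\zeta_t=A_c^T\zeta_{t+1}+O(\|h_t\|),\qquad x_{t+1}=A_cx_t+O(\|\zeta_{t+1}\|+\|h_t\|).$$

By stability, all states, controls and disturbances are $O(\theta)$, uniformly in $N$. The bounds $\bar b_{t,j}$ are bounded away from zero because $\mathcal X_f\subseteq\mathcal X_{t+1}$. So $\emptyset$ is strict when $\theta_0$ is small.

Finally, $\sigma$ can be taken to be a fixed multiple of $\theta$, and $\kappa$ is fixed by Remark 1. Now apply (9). $\square$

**Remark 2.** For some problems Assumption 2 survives all perturbations that keep the constraints feasible. Suppose that $C_t=-F_tY$ for some matrix $Y$. This covers pure input constraints, and pure state constraints when $B$ is invertible. After the substitution $u=Yx+u'$, the control constraints involve only $u'$. For $\gamma$ above a threshold independent of $b,g,h$, the total cost is strongly concave in the disturbance sequence when $u'$ is fixed. The partial maximizations and minimizations in (3) preserve this property.

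## 5. Examples

**Example 1 (a KKT point that is not optimal).** Consider the scalar standard problem with $N=2$, $A=\frac12$, $B=D=R=1$, $Q=P=0$, $\gamma^2=3$ and

$$\mathcal U=[-4,4],\quad\mathcal W=[-1,1],\quad\mathcal X_f=[-2,2],\quad\mathcal X=[-30,30].$$

The tightened constraints are $|z_1|\le1$ and $|z_0|\le9$. On $[-10,10]$,

$$V_1(x)=\tfrac12\max\{|x|/2-1,0\}^2,$$

so Assumption 2 holds. From $x_0=25$, the optimal moves are $u_0=-\frac72$ and $w_0=\frac7{11}$.

However, $(u_0,w_0,u_1,w_1)=(-\frac72,1,-4,0)$ also satisfies (5). The multipliers of $z_0\le9$, $w_0\le1$, $z_1\le1$ and $-u_1\le4$ are $\frac14$, $\frac14$, $\frac{13}2$ and $\frac52$. Here $w_0=1$ is not even a local maximizer, because the stage objective has derivative $-1$ there. By Lemma 3.2, no lexicographically feasible set produces this point.

The midpoint of the two KKT points violates complementarity. The solution set of (6) is therefore not convex, which cannot happen for a positive semidefinite or sufficient matrix [8].

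**Example 2 (the exponent of $1/\sigma$).** We use repeated folding, in the manner of Klee and Minty [12]. Let $x_{t+1}=u_t$, $D=Q=P=0$, $R=\gamma=1$, $\mathcal W_t=[-1,1]$ and $h_t=0$. With $c_t=(N+2-t)2^{-t}$, impose

$$c_{t+1}+|x_t-c_t-2^{-t-1}|\le u_t\le(t+2)(N+4),$$

and let $x(\tau)=c_0+\tau$. Perturb every entry of $b_t$, $g_t$ and $h_t$ uniformly in $[-\sigma/2,\sigma/2]$, where $\sigma=2^{-N}/(4N^2)$.

If $0\le x_t\le(t+1)(N+4)+\sigma$, the feasible controls form a nontrivial interval contained in $(0,(t+2)(N+4)+\sigma]$. Thus Assumptions 1–3, (E1) and (E2) always hold, with

$$m=5N,\quad\theta=1,\quad M=O(N^5),\quad\rho=1,\quad d=3,\quad\kappa_0=\tfrac12 .$$

Consider the trajectory that always takes the least feasible control, with $w_t=G^Th_t$. Without perturbation, $y_t=x_t-c_t$ obeys

$$y_0=\tau,\qquad y_{t+1}=|y_t-2^{-t-1}|,\qquad 0\le y_t\le2^{-t}.$$

The perturbation changes $x_t$ by at most $t\sigma/2$.

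Let $\tau\in[0,1]$ be zero or an odd multiple of $2^{-N-1}$. At each stage the two nominal lower bounds on $u_t$ differ by at least $2^{-N}$, and the perturbation changes this difference by at most $N\sigma$. So exactly one is active, the same one as without perturbation.

By (5), the multipliers of these active constraints satisfy $\mu_{N-1}=x_N$ and $\mu_{t-1}=x_t\pm\mu_t$. Since $c_t-\sum_{j=t+1}^Nc_j=2^{1-t}$, we have

$$\mu_{t-1}\ge x_t-\sum_{j>t}x_j\ge2^{-t}-N^2\sigma>0 .$$

The active set is therefore strict, and the trajectory is optimal. In particular, $\mathcal E$ always holds.

For each of the $2^N$ odd multiples, $y_N=2^{-N-1}$. The active set then determines $\tau$ by backward recursion, so these $2^N$ sets are distinct. For almost every perturbation,

$$K\ge2^N=\frac1{4N^2\sigma},\qquad N\le\log_2(1/\sigma).$$

Hence Theorem 4.2 cannot be improved to a bound of the form $\operatorname{poly}(m,\Lambda)\,\sigma^{-a}$ with $a<1$.

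## 6. Conclusion

Under the assumptions of [10], but without non-redundancy, an ordered perturbation of the constraints yields the exact global min-max solution at one banded linear solve per iteration. After random perturbation of the bounds and the nominal disturbances, the expected number of iterations has the polynomial bound (9), whose exponent in $1/\sigma$ is optimal for this solver.

Two restrictions remain. Stagewise concavity is assumed throughout, and the solver does not verify it. The polynomial bound concerns the perturbed instances that satisfy the assumptions. It is not a worst-case bound for the unperturbed problem, and we do not claim that perturbation always preserves concavity.
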